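\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\bA}{\mathbf A}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Extra samples in dynamical sampling]{The density of extra samples needed for stable dynamical sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A signal in $\ell^2(\ZZ^d)$ evolves by convolution and is read on $m\ZZ^d$ at a fixed number $N\ge m^d$ of consecutive times. If the symbol of the filter is real and continuous, stable recovery requires extra samples. We ask how dense they must be for the reconstruction operator to have norm at most $1/\eps$. When $m\ge3$ or $d\le2$, every real Lipschitz symbol requires a density of order at least $\eps\log^{d-1}(1/\eps)$. This order is attained for almost every real symmetric filter supported in a large enough cube. The lower bound has a topological cause, and it fails when $m=2$ and $d\ge3$. For real-valued analytic symbols, the least density is comparable to the measure of an explicit sublevel set. We find its order for the simple random walk on $\ZZ^2$ when $m\ge44$, where it depends on the parity of $m$.
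\end{abstract}

\maketitle

\section{Introduction.}

Classical sampling theory ties stable recovery to density. By Landau's theorem \cite{L67}, a set from which all functions with spectrum in a bounded set $S\subset\RR^d$ can be stably recovered has lower density at least $|S|$. The number $|S|$ is a threshold: no tolerance for large reconstruction errors allows one to go below it.

For evolving signals, density and stability can instead be traded against each other at every scale. Suppose that $f\in\ell^2(\ZZ)$ evolves by $(Af)(k)=\frac12(f(k-1)+f(k+1))$, and that we read $f$ and $Af$ at the even integers. We then know the even entries of $f$ and the sums of neighboring odd entries. These data determine $f$, but they barely see an alternating sequence of slowly varying amplitude on the odd integers. If we also read $f$ at every $n$-th odd integer, recovery becomes stable, and errors are amplified by a factor of order $n$.

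Aldroubi, Davis, and Krishtal \cite{ADK15} showed that sparse extra samples restore stability for all symmetric low pass filters on $\ZZ$ and all odd subsampling factors. They also estimated the stability of their periodic scheme. We reverse the question by prescribing the stability and leaving the locations free.

\vspace{2mm}
\noindent{\bf The extra sampling problem.} A signal on $\ZZ^d$ evolves by convolution and is sampled on $m\ZZ^d$ at times $0,\dots,N-1$, where $N\ge m^d$. What is the least density $\rho(\eps)$ of a set of extra initial samples for which the signal can be recovered by an operator of norm at most $1/\eps$?
\vspace{2mm}

The example suggests that $\rho(\eps)$ is of order $\eps$ for a good self-adjoint evolution. This is correct on $\ZZ$, but not on $\ZZ^2$. Assume that $m\ge3$ or $d\le2$. Our main result is that
\begin{equation}\label{law}
\rho(\eps)\asymp\eps\log^{d-1}(1/\eps),\qquad \eps\to0,
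\end{equation}
for almost every real symmetric filter supported in a large enough cube, and that no filter with a real Lipschitz symbol does better. In other words, the best error amplification available with extra density $\rho$ has order $\rho^{-1}\log^{d-1}(1/\rho)$. The logarithms appear because a real symbol is forced to take equal values at $d+1$ aliased frequencies. For $m=2$ and $d\ge3$ this can be avoided, and we show that some real symbols then beat \eqref{law}.

Natural filters can be far worse than \eqref{law}. For the simple random walk on $\ZZ^2$ and $m\ge44$, the best amplification has order $\rho^{-m}$ if $m$ is even and $(\rho^{-1}\log(1/\rho))^{m-1}$ if $m$ is odd.

The instability of uniform space-time sampling was noticed by Lu and Vetterli \cite{LV09}. On finite groups, sets that restore uniqueness are studied in \cite{ADK13,APT15,T17}; see \cite{ACKM} for a survey. The closest quantitative results are in \cite[Section 3]{ADK15}. For extra samples of period $mn$ on $\ZZ$, they give a lower bound for the reconstruction norm that tends to infinity with $n$, and an upper bound of order $n^{3/2}$ at best. Under the derivative condition used there, we show that the true order is $n$, and we find the order for every other set as well. The papers \cite{AGH21,HNTX24} bound the density of the whole sensor set, in one dimension, in terms of frame bounds. In our problem the lattice alone has density $m^{-d}$, so such bounds do not constrain the extra samples when $\eps$ is small. To our knowledge, $\rho(\eps)$ has not been studied before.

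Several of our tools are borrowed. The necessary density condition is a dimension count in the manner of \cite{L67}. The sufficient one rests on restricted invertibility \cite{BT87,SS12,R20} and the barrier method of \cite{BSS12}, which was used to construct sampling sets in \cite{NOU13}. The integral in that condition is a version of the statistical dimension in \cite{AKM19}. Coincidences of a function on group orbits are the subject of \cite{CL76,KV11}. From \cite{KV11} we take the device of recording where on an orbit the $s$ largest values lie.

\subsection{Organization}
Section \ref{gen} reduces the problem to the size of a sublevel set and treats arbitrary extra sampling sets for low pass filters on $\ZZ$. Section \ref{sharp} contains the law \eqref{law}, the exceptional case, and the random walk. In both sections the statements come first, and the proofs are collected in the last subsection.

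\section{Extra samples and sublevel sets.}\label{gen}

Fix $d\ge1$, $m\ge2$, $M=m^d$, and $N\ge M$. Let $\TT=\RR/\ZZ$, and let $Af=a*f$ on $\ell^2(\ZZ^d)$, where the symbol $\hat a(\xi)=\sum_k a(k)e^{-2\pi ik\cdot\xi}$ is continuous on $\TT^d$. With $(S_mf)(k)=f(mk)$ and $\Omega\subset\ZZ^d$, put
\[
\bA f=(S_mA^tf)_{0\le t<N},\qquad \bA_\Omega f=(\bA f,f|_\Omega).
\]
All sequences carry the unweighted $\ell^2$ norm. We write $\|\bA_\Omega^\dagger\|$ for the best constant $C\le\infty$ in $\|f\|\le C\|\bA_\Omega f\|$. When finite, it is the least norm of a left inverse of $\bA_\Omega$. The lower density of $\Omega$ is
\[
D^-(\Omega)=\liminf_{L\to\infty}\ \min_Q L^{-d}\#(\Omega\cap Q),
\]
where $Q$ runs over the translates of $\{1,\dots,L\}^d$. The quantity to be determined is
\[
\rho(\eps)=\inf\{D^-(\Omega):\|\bA_\Omega^\dagger\|\le1/\eps\},\qquad 0<\eps\le\tfrac12.
\]
The constants implied by $\lesssim$, $\gtrsim$, and $\asymp$ may depend on $a,d,m,N$. Such relations between functions of $\eps$ are asserted for small $\eps$.

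Subsampling aliases frequencies that differ by an element of the group $G=(\frac1m\ZZ/\ZZ)^d$. Define
\[
\delta_h(\xi)=\hat a(\xi+h)-\hat a(\xi),\qquad P=\prod_{h\in G\setminus\{0\}}\delta_h,\qquad
\mu(\eps)=|\{\xi\in\TT^d:|P(\xi)|\le\eps\}|.
\]

\begin{thm}\label{trade}
Let $\hat a\in C(\TT^d)$. There are $c,C>0$, depending only on $M$, $N$, and $\|\hat a\|_\infty$, such that the following hold for $0<\eps\le\frac12$.
\begin{enumerate}
\item[(i)] If $\|\bA_\Omega^\dagger\|\le1/\eps$, then $D^-(\Omega)\ge c\,\mu(c\eps)$. The same is true under the weaker assumption
\begin{equation}\label{alltimes}
\eps^2\|f\|^2\le\|\bA f\|^2+\sum_{t=0}^{N-1}\|(A^tf)|_\Omega\|^2,\qquad f\in\ell^2(\ZZ^d).
\end{equation}
\item[(ii)] There is a periodic set $\Omega$ with $\|\bA_\Omega^\dagger\|\le1/\eps$ and
\[
D^-(\Omega)\le C\int_{\TT^d}\frac{\eps^2}{\eps^2+|P(\xi)|^2}\,d\xi.
\]
\end{enumerate}
\end{thm}

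The two estimates match when $\mu$ behaves regularly.

\begin{cor}\label{transfer}
Let $\hat a\in C(\TT^d)$ and $\varphi(\eps)=\eps^\alpha\log^k(1/\eps)$, where $0\le\alpha\le1$ and $k\ge0$. Then $\mu\lesssim\varphi$ implies $\rho\lesssim\varphi$, and $\mu\gtrsim\varphi$ implies $\rho\gtrsim\varphi$.
\end{cor}

\begin{cor}\label{analytic}
If $\hat a$ is real-valued and real-analytic, then $\rho\asymp\mu$. If also $P\not\equiv0$, then $\rho(\eps)\asymp\eps^\alpha\log^k(1/\eps)$ for a rational $\alpha\in(0,1]$ and an integer $0\le k\le d-1$.
\end{cor}

\begin{rem}
It is suggested in \cite{ADK15} that reading the extra sensors at every time level may improve stability. For the symbols of Corollary \ref{analytic}, Theorem \ref{trade}(i) shows that this saves at most a constant factor in the optimal density.
\end{rem}

\subsection{Low pass filters on $\ZZ$}
In one dimension we can evaluate each set $\Omega$ individually. The sets
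\[
C_j=\{x\in\ZZ:x\equiv\pm j \pmod{2m}\},\qquad 1\le j\le m-1,
\]
partition $\ZZ\setminus m\ZZ$. Let $\ell(\Omega)$ be the least $\ell$ such that, for every $j$, any $\ell$ consecutive elements of $C_j$ include a point of $\Omega$. If there is no such number, let $\ell(\Omega)=\infty$.

\begin{thm}\label{line}
Let $d=1$. Suppose that $\hat a$ is real, even, and continuous, and has a continuous negative derivative on $(0,\frac12)$. Then
\[
\|\bA_\Omega^\dagger\|\asymp\ell(\Omega)
\]
uniformly in $\Omega\subset\ZZ$. In particular, recovery is stable if and only if $\ell(\Omega)<\infty$.
\end{thm}

\begin{rem}
The sets used in \cite{ADK15} are $mn\ZZ-\{1,\dots,\frac{m-1}2\}$ and $mn\ZZ-\{0,\dots,m-1\}$, with $m$ and $n$ odd. They have $\ell=2n$ and $\ell=n$, respectively. Their reconstruction norms therefore have order $n$. This is optimal for their density, since $D^-(\Omega)\ge\frac{m-1}{m\ell(\Omega)}$ for every $\Omega$. The matrices in \cite[Section 3]{ADK15} give the extra samples an additional weight $n^{-1/2}$. By \eqref{poincare} below, the order is still $n$ with that weight.
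\end{rem}

\subsection{Proofs for Section \ref{gen}}
Consider the $N\times M$ matrix
\[
\cA(\xi)=M^{-1/2}\big(\hat a(\xi+h)^t\big)_{0\le t<N,\ h\in G}.
\]
Its least singular value $\sigma(\xi)$ is continuous and $G$-periodic. With $\mathbf f(\xi)=(\hat f(\xi+h))_{h\in G}$, the Poisson summation formula gives, as in \cite{ADK15},
\begin{equation}\label{fiber}
\|\bA f\|^2=\frac1M\int_{\TT^d}\|\cA(\xi)\mathbf f(\xi)\|^2d\xi,\qquad
\|f\|^2=\frac1M\int_{\TT^d}\|\mathbf f(\xi)\|^2d\xi.
\end{equation}

We also need a periodic model. Let $L$ be a multiple of $m$, and put $\ZZ_L=\ZZ/L\ZZ$ and $\Gamma_L=(\frac1L\ZZ/\ZZ)^d$. Define $\bA_{L,\theta}$ on $\ell^2(\ZZ_L^d)$ in the same way as $\bA$, using the multiplier $\hat a(\xi+\theta)$, $\xi\in\Gamma_L$. Write $\bA_L=\bA_{L,0}$. Formula \eqref{fiber} holds for $\bA_{L,\theta}$, with $\cA(\xi+\theta)$ in place of $\cA(\xi)$ and with averages over $\Gamma_L$ in place of integrals. Hence $\bA_L^*\bA_L$ is unitarily equivalent to
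\begin{equation}\label{blocks}
\bigoplus_{\xi\in\Gamma_L/G}\cA(\xi)^*\cA(\xi).
\end{equation}

The next two lemmas are variants of known facts; see \cite{G62} for the first and \cite{BSS12,R20} for the second.

\begin{lem}\label{vand}
We have $\sigma(\xi)\asymp\min_{h\in G}|P(\xi+h)|$, with constants depending only on $M$, $N$, and $\|\hat a\|_\infty$.
\end{lem}

\begin{proof}
Put $z_h=\hat a(\xi+h)$ and $p_h(z)=\prod_{g\ne h}(z-z_g)$, so that $|p_h(z_h)|=|P(\xi+h)|$. If two nodes coincide, both sides vanish, so assume that they are distinct. The polynomial $p_h$ has degree less than $N$ and bounded coefficients. Thus, for every vector $x$,
\[
|P(\xi+h)|\,|x_h|=\Big|\sum_g p_h(z_g)x_g\Big|\le C\|\cA(\xi)x\|.
\]
This bounds $\sigma$ from below. For the other direction, take $x_h=1/p_h(z_h)$. The sum $\sum_h z_h^tx_h$ is the divided difference of $z^t$ at the nodes. It equals the complete homogeneous symmetric polynomial of degree $t-M+1$, or zero if this degree is negative. So $\|\cA(\xi)x\|\le C$, while $\|x\|\ge1/\min_h|P(\xi+h)|$.
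\end{proof}

\begin{lem}\label{barrier}
Let $H$ be a positive semidefinite $n\times n$ matrix and $\lambda>0$. There is a set $J$ of at most $1+2\lambda\tr(H+\lambda)^{-1}$ indices such that $\langle Hg,g\rangle\ge\lambda\|g\|^2$ whenever $g|_J=0$.
\end{lem}

\begin{proof}
Put $\Phi=\tr(H+\lambda)^{-1}$. For a Hermitian matrix $B$ and $x\in\RR$, call $(B,x)$ admissible if $B-x$ is positive definite and $\tr(B-x)^{-1}\le\Phi$. The pair $(H,-\lambda)$ is admissible.

Let $(B,x)$ be admissible, with $B$ of size at least two, and let $y=x+1/\Phi$. Each eigenvalue of $(B-x)^{-1}$ is less than $\Phi$, so $B-y$ is positive definite. Let $r_i$ be the eigenvalues of $T=(B-y)^{-1}$. Those of $(B-x)^{-1}$ are $r_i/(1+r_i/\Phi)$, and the Cauchy--Schwarz inequality gives
\[
(\tr T)^2\le\sum_i\frac{r_i}{1+r_i/\Phi}\ \sum_i r_i(1+r_i/\Phi)\le\Phi\tr T+\tr T^2.
\]
Choose $j$ with $(T^2)_{jj}/T_{jj}\ge\tr T^2/\tr T$, and let $B'$ be $B$ without its $j$-th row and column. The matrix $(B'-y)^{-1}$, bordered by zeros, equals $T-Te_je_j^*T/T_{jj}$. Its trace is at most $\tr T-\tr T^2/\tr T\le\Phi$. Hence $(B',y)$ is admissible.

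Let $k=\lceil2\lambda\Phi\rceil$. If $k\ge n$, let $J$ contain all indices. Otherwise, $k$ steps lead from $(H,-\lambda)$ to an admissible pair with $x\ge\lambda$, and we let $J$ be the set of deleted indices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{trade}]
(i) Assume \eqref{alltimes}. Choose a finitely supported filter $b$ with
\[
\|\hat a^t-\hat b^t\|_\infty\le\frac{\eps}{8\sqrt N},\qquad 0\le t<N.
\]
Let $B,\mathbf B,\mathbf B_L$ be the corresponding operators. Both $\|\bA-\mathbf B\|$ and $\|\bA_L-\mathbf B_L\|$ are at most $\eps/8$. Choose an integer $r$ so that the filters of $B^t$, $t<N$, are supported in $[-r,r]^d$.

By \eqref{blocks}, there is a subspace $E\subset\ell^2(\ZZ_L^d)$ of dimension
\[
M^{-1}\#\{\xi\in\Gamma_L:\sigma(\xi)<\eps/2\}
\]
on which $\|\bA_Lf\|\le\frac\eps2\|f\|$. Identify a cube $Q$ of side $L$ with $\ZZ_L^d$ by reduction modulo $L$, and extend functions on $Q$ by zero. We claim that
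\begin{equation}\label{count}
\dim E\le N\,\#(\Omega\cap Q)+2drL^{d-1}.
\end{equation}
Otherwise some nonzero $f\in E$ vanishes in the boundary layer of $Q$ of width $r$ and satisfies $B^tf=0$ on $\Omega\cap Q$ for all $t<N$. The functions $B^tf$ are supported in $Q$ and agree there with the periodic convolutions. Thus they vanish on all of $\Omega$, and $\|\mathbf Bf\|=\|\mathbf B_Lf\|$. It follows that $\|\bA f\|\le\frac34\eps\|f\|$ and that the last sum in \eqref{alltimes} is at most $(\eps/8)^2\|f\|^2$. This contradicts \eqref{alltimes}.

Divide \eqref{count} by $L^d$ and let $L\to\infty$. The restriction to multiples of $m$ does not affect $D^-$. Since $\{\sigma<\eps/2\}$ is open, we obtain $MN\,D^-(\Omega)\ge|\{\sigma<\eps/2\}|$. By Lemma \ref{vand}, the right side is at least $\mu(c\eps)$.

(ii) Let $\sqrt\lambda=4(1+\|\bA\|)\eps$. Apply Lemma \ref{barrier} to $H=\bA_L^*\bA_L$, and let $\Omega$ be the preimage in $\ZZ^d$ of the resulting set $J\subset\ZZ_L^d$. By \eqref{blocks}, for large $L$,
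\[
D^-(\Omega)\le L^{-d}\Big(1+2\sum_{\xi\in\Gamma_L}\frac{\lambda}{\lambda+\sigma(\xi)^2}\Big)
\le3\int_{\TT^d}\frac{\lambda\,d\xi}{\lambda+\sigma(\xi)^2}.
\]
By Lemma \ref{vand}, the integrand is at most $C\sum_{h}\eps^2/(\eps^2+|P(\xi+h)|^2)$. This gives the density bound.

By uniform continuity of $\hat a$, we may also take $L$ so large that $\|\bA_{L,\theta}-\bA_L\|\le\sqrt\lambda/2$ for all $\theta\in I=[0,1/L)^d$. Let $f$ be finitely supported with $f|_\Omega=0$, and put
\[
f_\theta(x)=\sum_{y\equiv x\ (\mathrm{mod}\ L)}f(y)e^{-2\pi i\theta\cdot y},\qquad x\in\ZZ_L^d.
\]
This function vanishes on $J$, and its discrete Fourier transform is $\hat f(\xi+\theta)$, $\xi\in\Gamma_L$. Therefore
\[
\|\bA f\|^2=L^d\int_I\|\bA_{L,\theta}f_\theta\|^2d\theta
\ge\frac\lambda4L^d\int_I\|f_\theta\|^2d\theta=\frac\lambda4\|f\|^2.
\]
By continuity, the inequality holds for every $f\in\ell^2(\ZZ^d)$ that vanishes on $\Omega$.

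Write an arbitrary $f$ as $f_0+f_1$, where $f_1=\chi_\Omega f$. Then
\[
\|f_0\|\le\frac2{\sqrt\lambda}\big(\|\bA f\|+\|\bA\|\,\|f_1\|\big)\le\frac1{2\eps}\|\bA_\Omega f\|.
\]
Also $\|f_1\|\le\|\bA_\Omega f\|\le\frac1{2\eps}\|\bA_\Omega f\|$. Hence $\|\bA_\Omega^\dagger\|\le1/\eps$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{transfer} and \ref{analytic}]
The lower bound in Corollary \ref{transfer} follows from Theorem \ref{trade}(i). The integral in Theorem \ref{trade}(ii) is at most $4\sum_{j\ge0}4^{-j}\mu(2^j\eps)$. If $\mu\lesssim\varphi$, then $\mu(2^j\eps)\lesssim2^{j\alpha}\varphi(\eps)$ uniformly in $j\ge0$, and the upper bound follows.

Next we note that
\begin{equation}\label{easy}
\mu(\eps)\gtrsim\eps\quad\text{for every real Lipschitz symbol.}
\end{equation}
Indeed, $\delta_{e_1/m}$ has mean zero on each circle parallel to the first axis. So the Lipschitz function $P$ has a zero on each such circle, and Fubini's theorem gives \eqref{easy}.

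In Corollary \ref{analytic}, if $P\equiv0$, then $\mu=1$ and $\rho\asymp1$. Otherwise we use a standard consequence of resolution of singularities \cite{AGV88,G10}. In a small neighborhood of a zero of a nonzero real-analytic function $F$ of $d$ variables, the measure of $\{|F|\le\eps\}$ is comparable to $\eps^\alpha\log^k(1/\eps)$, with $\alpha>0$ rational and $k\in\{0,\dots,d-1\}$. By compactness, $\mu$ has the same form, and $\alpha\le1$ by \eqref{easy}. Now apply Corollary \ref{transfer}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{line}]
We first show that
\begin{equation}\label{energy}
\|\bA f\|^2\asymp\sum_{i=0}^{m-1}\sum_{k\in\ZZ}|f(mk-i)+f(mk+i)|^2.
\end{equation}
Put $z_h=\hat a(\xi+h)$ and $w_h=\cos2\pi(\xi+h)$. For $h\ne g$, both $z_h-z_g$ and $w_h-w_g$ vanish exactly when $\xi+h=-(\xi+g)$ in $\TT$. At such a point $\xi+h\notin\{0,\frac12\}$, so both zeros are simple. Hence $|z_h-z_g|\asymp|w_h-w_g|$ uniformly in $\xi$. No three nodes of either family coincide, so by compactness any three of them have diameter bounded below.

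Outside a finite set of $\xi$ the $w_h$ are distinct, and we arrange them in increasing order. For $t<N$, the divided differences of the values $z_h^t$ at consecutive nodes $w_h$ are bounded. For first differences this follows from the comparison above. For higher ones it follows by recursion, because the denominators are bounded below. By Newton's formula, $z_h^t$ is the value at $w_h$ of a polynomial of degree less than $m$ with bounded coefficients. The same argument applies with $z$ and $w$ interchanged.

Passing to Chebyshev polynomials, we see that the rows of $\cA(\xi)$ and the rows $(\cos(2\pi i(\xi+h)))_{h\in G}$, $i=0,\dots,m-1$, are bounded linear combinations of each other. Poisson summation, as in \eqref{fiber}, gives \eqref{energy}.

Let $x_{j,k}$ be the unique point of $C_j$ in $(mk,mk+m)$. The pairs $\{mk-i,mk+i\}$, $1\le i<m$, are exactly the pairs $\{x_{j,k-1},x_{j,k}\}$, $1\le j<m$. With $g_j(k)=(-1)^kf(x_{j,k})$, relation \eqref{energy} becomes
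\[
\|\bA f\|^2\asymp\|S_mf\|^2+\sum_{j=1}^{m-1}\sum_k|g_j(k)-g_j(k-1)|^2.
\]
Suppose $\ell=\ell(\Omega)<\infty$, and split $\ZZ$ into blocks of length $\ell$. For each $j$, each block contains an index $k_0$ with $x_{j,k_0}\in\Omega$. For $k$ in that block,
\[
|g_j(k)|^2\le2|g_j(k_0)|^2+2\ell\sum_{k'\text{ in the block}}|g_j(k')-g_j(k'-1)|^2.
\]
Summing gives
\begin{equation}\label{poincare}
\|f\|^2\lesssim\ell^2\|\bA f\|^2+\ell\,\|f|_\Omega\|^2,
\end{equation}
and so $\|\bA_\Omega^\dagger\|\lesssim\ell$.

Conversely, suppose that $x_{j,k_0+1},\dots,x_{j,k_0+r}$ are not in $\Omega$. Define $f$ on these points by $g_j(k_0+k)=\sin\frac{\pi k}{r+1}$, and let it be zero elsewhere. Then $\|\bA_\Omega f\|\lesssim\|f\|/(r+1)$. This proves the lower bound when $2\le\ell(\Omega)\le\infty$. When $\ell(\Omega)=1$, use $\|\bA_\Omega^\dagger\|\ge(1+\|\bA\|)^{-1}$.
\end{proof}

\section{Sharp rates for real symbols.}\label{sharp}

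We now take $\hat a$ real, which means that $A$ is self-adjoint. The first theorem limits what any choice of filter and extra samples can achieve.

\begin{thm}\label{lower}
Assume that $m\ge3$ or $d\le2$. If $\hat a$ is real and Lipschitz, then
\[
\rho(\eps)\gtrsim\eps\log^{d-1}(1/\eps).
\]
The same lower bound holds for the density of every set $\Omega$ satisfying \eqref{alltimes}.
\end{thm}

The second theorem shows that typical symmetric filters reach this limit. Together the two give \eqref{law}.

\begin{thm}\label{upper}
Let $m\ge2$ and $d\ge1$, and let $R\ge m^d$ be an integer. For Lebesgue almost every real filter supported in $[-R,R]^d$ with $a(-k)=a(k)$,
\[
\rho(\eps)\lesssim\eps\log^{d-1}(1/\eps).
\]
\end{thm}

In particular, Theorem \ref{upper} applies to almost every symmetric probability distribution on that cube. The assumption on $m$ and $d$ in Theorem \ref{lower} cannot be weakened.

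\begin{thm}\label{exception}
If $m=2$ and $d\ge3$, there is a real-valued trigonometric polynomial $\hat a$, not necessarily even, for which
\[
\rho(\eps)\lesssim\eps\log^{d-2}(1/\eps).
\]
\end{thm}

\begin{rem}
We do not determine the best power of the logarithm when $m=2$ and $d\ge3$. Realness is also essential in Theorem \ref{lower}. If $\hat a(\xi)=\sum_{j=1}^d\eta^je^{2\pi i\xi_j}$ with $\eta>0$ small, then $P$ has no zeros, and recovery is stable without extra samples.
\end{rem}

The most familiar diffusion on $\ZZ^2$ is far from typical.

\begin{thm}\label{walk}
Let $d=2$, $\hat a(\xi)=\frac12(\cos2\pi\xi_1+\cos2\pi\xi_2)$, and $m\ge44$. Then
\[
\rho(\eps)\asymp
\begin{cases}
\eps^{1/(m-1)}\log(1/\eps),& m\text{ odd},\\
\eps^{1/m},& m\text{ even}.
\end{cases}
\]
The lower bounds hold for all $m\ge3$.
\end{thm}

Composing $\hat a$ with a bi-Lipschitz function changes $|P|$ only by bounded factors. So the same rates hold for the lazy walk and for the heat semigroup on $\ZZ^2$ observed at a fixed time step.

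\subsection{Proofs of Theorems}
We begin with the topological fact behind Theorem \ref{lower}. A single point with $d+1$ equal values would only give $\mu(\eps)\gtrsim\eps$. To get the logarithms, we need every pattern of gaps between the largest values to occur.

For a finite group $\mathsf G$ acting on a space $W$, we write $W_{\mathsf G}=E\mathsf G\times_{\mathsf G}W$ for the Borel construction. It has a natural map to the classifying space $B\mathsf G$.

\begin{prop}\label{onto}
Suppose that $q$ is an odd prime, or $q=4$, or $q=d=2$. Let $\mathsf G=(\frac1q\ZZ/\ZZ)^d$. Let $b:\TT^d\to\RR$ be continuous, and let $b_1(\xi)\ge b_2(\xi)\ge\cdots$ be its values on $\xi+\mathsf G$, listed with multiplicity. If $b_1>b_{d+2}$ everywhere, then
\[
\tau=\Big(\frac{b_1-b_2}{b_1-b_{d+2}},\dots,\frac{b_1-b_{d+1}}{b_1-b_{d+2}}\Big)
\]
maps $\TT^d$ onto $\Delta=\{t:0\le t_1\le\dots\le t_d\le1\}$.
\end{prop}

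\begin{proof}
In all cases $q^d\ge d+2$, so $b_{d+2}$ is defined. Let $p$ be the prime dividing $q$.

\emph{Step 1: an equivariant map.} Let $Y$ be the $d$-dimensional simplicial complex whose vertices are the sets $S\subset\mathsf G$ with $1\le\#S\le d+1$, and whose simplices are the chains under inclusion. The group $\mathsf G$ acts on $Y$ by translation. An element that preserves a simplex fixes each of its vertices. A set $S$ is a union of cosets of its stabilizer, so the order of the stabilizer divides $\#S$.

On the open set where $b_s>b_{s+1}$, the set $S_s(\xi)=\{h\in\mathsf G:b(\xi-h)\ge b_s(\xi)\}$ has $s$ elements and is locally constant. Omitting zero terms, define
\[
\Psi(\xi)=\sum_{s=1}^{d+1}\frac{b_s(\xi)-b_{s+1}(\xi)}{b_1(\xi)-b_{d+2}(\xi)}\,[S_s(\xi)].
\]
This is a continuous equivariant map $\TT^d\to Y$.

Suppose that $\tau$ is not onto. Its image is compact, so it misses an interior point $t$ of $\Delta$. In every $d$-simplex of $Y$, the map $\Psi$ then misses the point with barycentric coordinates $(t_1,t_2-t_1,\dots,1-t_d)$. Radial projection from these points gives an equivariant map from $\TT^d$ to the $(d-1)$-skeleton $Z$ of $Y$. We show that no such map exists.

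\emph{Step 2: removing the free cells.} The action on $\TT^d$ is free, so $(\TT^d)_{\mathsf G}$ is homotopy equivalent to the torus $\TT^d/\mathsf G$. Let $\omega\in H_d(B\mathsf G;\ZZ)$ be the image of its fundamental class. Define
\[
x_i\in H^1(B\mathsf G;\FF_p)=\operatorname{Hom}(\mathsf G,\FF_p),\qquad x_i(h)=qh_i\bmod p.
\]
These classes pull back to the standard basis of $H^1(\TT^d/\mathsf G;\FF_p)$. Hence
\begin{equation}\label{pairing}
\langle x_1\cdots x_d,\omega\rangle\ne0.
\end{equation}

Let $\Sigma$ be the subcomplex of $Y$ spanned by the vertices $S$ with $p\mid\#S$. It contains no singleton, so $\Sigma\subset Z$. Every simplex outside $\Sigma$ has trivial stabilizer. Thus $Z$ is obtained from $\Sigma$ by attaching free orbits of cells of dimension less than $d$, and $H_d(Z_{\mathsf G},\Sigma_{\mathsf G};\ZZ)=0$. By Step 1, $\omega$ comes from $H_d(Z_{\mathsf G};\ZZ)$. It therefore comes from $H_d(\Sigma_{\mathsf G};\ZZ)$.

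If $q=d=2$, then $\Sigma$ is a finite set with stabilizers of order two. Since $H_2(B\ZZ_2;\ZZ)=0$, we get $\omega=0$, contrary to \eqref{pairing}. In the other cases it suffices to show that $x_1\cdots x_d$ vanishes on $\Sigma_{\mathsf G}$.

\emph{Step 3: cup products.} Now $q\ge3$, and every linear combination of the $x_i$ has square zero. For odd $p$ this is graded commutativity. For $q=4$ the square is the Bockstein, which vanishes because the class lifts to a homomorphism into $\ZZ_4$.

Let $v(s)$ be the largest $r$ with $q^r\mid s$, and let $K$ be the stabilizer of a set of size $s$. Suppose the restrictions of the $x_i$ to $K$ span a space of dimension $r$. Then $K$ contains $r$ elements with independent images in $\FF_p^d$, and they generate a subgroup of order $q^r$. So $r\le v(s)$. Consequently, any product of $v(s)+1$ of the $x_i$ vanishes on $BK$.

For $s\le d+1$ divisible by $p$, let $U_s$ be the union of the open stars in $\Sigma$ of the vertices of size $s$. These stars are disjoint. Hence the map $(U_s)_{\mathsf G}\to B\mathsf G$ factors through a disjoint union of spaces $BK$ as above, and any product of $v(s)+1$ of the $x_i$ vanishes on $(U_s)_{\mathsf G}$.

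The open sets $U_s$ cover $\Sigma$. By the relative cup product, a product of the $x_i$ vanishes on $\Sigma_{\mathsf G}$ once its length reaches
\[
\sum_{\substack{1\le s\le d+1\\ p\mid s}}(1+v(s))
=\Big\lfloor\frac{d+1}p\Big\rfloor+\sum_{j\ge1}\Big\lfloor\frac{d+1}{q^j}\Big\rfloor
\le(d+1)\Big(\frac1p+\frac1{q-1}\Big).
\]
The last factor is at most $\frac56$. The integer on the left is therefore at most $d$, and $x_1\cdots x_d$ vanishes on $\Sigma_{\mathsf G}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{lower}}
By Theorem \ref{trade}(i), it suffices to show that $\mu(\eps)\gtrsim\eps\log^{d-1}(1/\eps)$. For $d=1$ this is \eqref{easy}. For $d\ge2$, the number $m$ has a divisor $q$ allowed in Proposition \ref{onto}, and then $\mathsf G\subset G$. Take $b=\hat a$. The ordered values $b_s$ are Lipschitz functions. Put
\[
E_\eps=\Big\{\xi:\prod_{s=2}^{d+2}(b_1(\xi)-b_s(\xi))\le\eps\Big\}.
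\]
Let $\xi\in E_\eps$, and choose $h\in\mathsf G$ with $\hat a(\xi+h)=b_1(\xi)$. The $d+1$ differences above occur among the factors of $|P(\xi+h)|$, and the other factors are bounded. Hence $|E_\eps|\le M\mu(C\eps)$.

If $b_1=b_{d+2}$ at some point, then $E_\eps$ contains a ball of radius $c\eps^{1/(d+1)}$. In that case $|E_\eps|\gtrsim\eps^{d/(d+1)}$, which is more than we need.

Otherwise $\tau$ is defined and Lipschitz. By Proposition \ref{onto},
\[
\tau(E_\eps)\supset\{t\in\Delta:t_1\cdots t_d\le c\eps\}.
\]
A Lipschitz map $\TT^d\to\RR^d$ increases measure by at most a constant factor. The coordinate permutations of $\Delta$ tile $[0,1]^d$, and
\begin{equation}\label{cross}
|\{t\in[0,1]^r:t_1\cdots t_r\le\eta\}|=\eta\sum_{k=0}^{r-1}\frac{\log^k(1/\eta)}{k!},\qquad0<\eta\le1.
\end{equation}
Therefore $|E_\eps|\gtrsim\eps\log^{d-1}(1/\eps)$. \qed

\subsubsection{Proof of Theorem \ref{upper}}
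Call a smooth real symbol \emph{transversal} if, at each $\xi$, the functions $\delta_h$, $h\ne0$, that vanish at $\xi$ have linearly independent gradients there. Suppose that $\hat a$ is transversal and that at most $r$ of these functions vanish at any one point, where $1\le r\le d$. The vanishing factors of $P$ are then part of a local coordinate system. Compactness, \eqref{cross}, and Corollary \ref{transfer} give
\begin{equation}\label{transv}
\rho(\eps)\lesssim\eps\log^{r-1}(1/\eps).
\end{equation}
One can always take $r=d$, so the theorem follows from the next lemma.

\begin{lem}\label{generic}
Let $R\ge M$. Let $\mathcal V$ be either the space of real-valued trigonometric polynomials of degree at most $R$ in each variable, or its subspace of even functions. Almost every element of $\mathcal V$ is transversal.
\end{lem}

\begin{proof}
Consider the even case, and let $F$ be the finite set $\{\xi:2\xi\in G\}$. The functions $\cos2\pi\xi_i$ and $\sin2\pi\xi_i\sin2\pi\xi_j$, $i<j$, determine $\xi$ up to sign. For $\xi\notin F$, the $M$ points of $\xi+G$ are distinct up to sign. A product of $M-1$ affine combinations of these functions can thus be chosen to vanish at all of the points except a prescribed one. So $\mathcal V$ interpolates arbitrary real values on $\xi+G$.

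It follows that, for each nonempty $I\subset G\setminus\{0\}$, the map
\[
\mathcal V\times(\TT^d\setminus F)\to\RR^I,\qquad(\hat a,\xi)\mapsto(\delta_h(\xi))_{h\in I},
\]
is a submersion. By the parametric transversality theorem, for almost every $\hat a$, zero is a regular value of each of the resulting maps of $\xi$. This is transversality outside $F$.

Let $\xi\in F$. If $h\notin\{0,-2\xi\}$, then $\xi+h\ne\pm\xi$, so the equation $\delta_h(\xi)=0$ defines a proper subspace of $\mathcal V$. If $h=-2\xi\ne0$, then $\nabla\delta_h(\xi)=-2\nabla\hat a(\xi)$. This too vanishes only on a proper subspace, because $\sin2\pi\xi_i\ne0$ for some $i$. Outside these finitely many subspaces, at most one factor of $P$ vanishes at each point of $F$, and its gradient is nonzero.

For the full space, use the functions $\cos2\pi\xi_i$ and $\sin2\pi\xi_i$, and take $F=\emptyset$.
\end{proof}

\subsubsection{Proof of Theorem \ref{exception}}
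Here $G\cong\ZZ_2^d$ acts on $\RR^G$ by translating indices. Let $W\subset\RR^G$ be the open invariant set of vectors that do not have $d+1$ equal coordinates.

It suffices to find a continuous equivariant map $\TT^d\to W$. Such a map has the form $\xi\mapsto(b(\xi+h))_{h\in G}$ for a continuous real function $b$. Its image stays in $W$ under small uniform perturbations of $b$. By trigonometric approximation and Lemma \ref{generic}, we may replace $b$ by a transversal trigonometric polynomial $\hat a$. At most $d-1$ of its factors $\delta_h$ vanish at any point, so \eqref{transv} applies with $r=d-1$.

The set $W$ is the complement of finitely many linear subspaces of codimension $d$. It is therefore $(d-2)$-connected, and in particular simply connected. Let $\Pi$ be the $G$-module $\pi_{d-1}(W)$, and let $o\in H^d(BG;\Pi)$ be the primary obstruction to a section of $W_G\to BG$. A subgroup $K$ of order at most $d$ has a fixed point in $W$: take a vector that is constant on the cosets of $K$, with different values on different cosets. Hence $o$ restricts to zero on $BK$.

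Let $X=\TT^d/G$, let $\gamma:X\to BG$ classify the covering, and put $\omega=\gamma_*[X]$. Equivariant maps $\TT^d\to W$ correspond to sections of the pulled back bundle over $X$. Since $\dim X=d$, the only obstruction is $\gamma^*o$. Poincar\'e duality and the surjectivity of $\pi_1(X)\to G$ give isomorphisms
\[
H^d(X;\Pi)\cong H_0(X;\Pi)\cong H_0(BG;\Pi),
\]
which send $\gamma^*o$ to $o\cap\omega$. By naturality of the cap product, it remains to write $\omega$ as a sum of classes coming from groups $H_d(BK;\ZZ)$ with $\#K\le d$.

Let $d$ be odd. For $g\in G\setminus\{0\}$, let $\omega_g\in H_d(BG;\ZZ)$ be the image of the class of $\RR P^d\subset B\langle g\rangle$. We claim that $\omega=\sum_{g\ne0}\omega_g$. By the K\"unneth formula, $H_d(BG;\ZZ)$ is annihilated by $2$, so it embeds in $H_d(BG;\FF_2)$. We may therefore test the claim on the monomials $x^\beta$ of degree $d$ in $H^*(BG;\FF_2)=\FF_2[x_1,\dots,x_d]$. The pairing $\langle x^\beta,\omega\rangle$ equals $1$ for $\beta=(1,\dots,1)$ and $0$ otherwise. On the other hand,
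\[
\sum_{g\ne0}\langle x^\beta,\omega_g\rangle=\sum_{g\in G}\prod_{i:\,\beta_i>0}x_i(g)=2^{\#\{i:\,\beta_i=0\}}\bmod2.
\]
The two values agree, and the claim follows.

If $d\ge4$ is even, then $\omega$ is the cross product of the corresponding classes in dimensions $d-1$ and $1$. By the odd case, it is a sum of classes coming from subgroups of order $4\le d$. \qed

\subsubsection{Proof of Theorem \ref{walk}}
By Corollary \ref{transfer}, it suffices to prove the estimates for $\mu$. Put $n=2m-2$ for odd $m$ and $n=2m$ for even $m$.

\emph{Claim.} Let $m\ge44$. Near each of its zeros, $P$ is a nonvanishing function times a product of at most $n$ smooth functions that vanish at the point. Their gradients there are nonzero, and at most $m-1$ of these gradients are parallel to any one direction.

We first deduce the upper bounds. Consider an annulus with radii $r$ and $2r$ around the zero, with $r$ small. At each of its points, all the factors $\phi$ outside one parallel class satisfy $|\phi|\gtrsim r$. Hence
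\[
|P|\gtrsim r^n\big(\min_\phi|\phi|/r\big)^{m-1}.
\]
The part of the annulus where $|P|\le\eps$ thus has measure $O(r^2(\eps r^{-n})^{1/(m-1)})$. Sum over dyadic $r\ge\eps^{1/n}$ and add the remaining disc, whose area is $O(\eps^{2/n})$. The result is $O(\eps^{1/(m-1)}\log(1/\eps))$ for $n=2m-2$ and $O(\eps^{1/m})$ for $n=2m$. Compactness gives the upper bounds for $\mu$.

\emph{Proof of the Claim where $\hat a(\xi)\ne0$.} We use the following theorem of Beukers and Smyth \cite{BS02}. Suppose a complex Laurent polynomial in $X,Y$ has a Newton polygon of area $V>0$. Then either it has at most $22V$ zeros whose coordinates are roots of unity, or it has a factor $X^jY^k-\zeta$, with $(j,k)\ne(0,0)$ and $\zeta$ a root of unity.

Apply this to
\[
\alpha X+\bar\alpha X^{-1}+\beta Y+\bar\beta Y^{-1}-4\hat a(\xi),\qquad\alpha=e^{2\pi i\xi_1},\quad\beta=e^{2\pi i\xi_2},
\]
for which $V=2$. A factor of the above form would make $\hat a$ equal to the nonzero constant $\hat a(\xi)$ along a closed line in $\TT^2$. This is impossible: $\hat a$ is not constant on a line parallel to an axis, and it has mean zero on every other closed line. So at most $44$ elements $h\in G$ satisfy $\delta_h(\xi)=0$. One of them is $h=0$, which leaves at most $43\le m-1$ vanishing factors.

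Suppose that one of these factors had zero gradient. Then $\xi$ and $\xi+h$ would have the same sines, and hence the same cosines up to sign. As $h\ne0$, either exactly one nonzero cosine changes sign or both do. In either case the value of $\hat a$ changes, since $\hat a(\xi)\ne0$. This is a contradiction.

\emph{Proof of the Claim where $\hat a(\xi)=0$.} This part is valid for all $m\ge3$. Substitute $2\pi\xi_1=u-v$ and $2\pi\xi_2=u+v+\pi$. Then $\hat a=\sin u\sin v$. The torus becomes $\RR^2/\Lambda$, where
\[
\Lambda=\{\pi(j,k):j,k\in\ZZ,\ j\equiv k\ (\mathrm{mod}\ 2)\},
\]
and $G$ becomes $\frac1m\Lambda/\Lambda$. The zero set of $\hat a$ consists of the two circles $u=0$ and $v=0$. By symmetry we may work near a point $(0,v_0)$, and we write $v=v_0+t$.

The nonzero shifts that keep this point on the circle $u=0$ are $(0,2\pi k/m)$, $1\le k<m$. They give the factors
\begin{equation}\label{first}
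2\sin(\pi k/m)\,\sin u\,\cos(v+\pi k/m).
\end{equation}
These contribute $m-1$ copies of $\sin u$ and at most one vanishing cosine. A cosine can vanish only if $v_0\in\frac\pi2+\frac\pi m\ZZ$.

Further vanishing factors occur only if $v_0=\pi l/m$ for an integer $l$. They come from the shifts $\frac\pi m(j,-l)$ with $j\equiv l\pmod2$, $0<j<2m$, and $j\ne m$. They equal
\begin{equation}\label{second}
\sin(u+\pi j/m)\sin t-\sin u\,\sin(v_0+t).
\end{equation}
The linear part of \eqref{second} is $t\sin(\pi j/m)-u\sin v_0$, which is never a multiple of $u$. There are three cases.
\begin{itemize}
\item If $m$ is odd, there are $m-1$ factors \eqref{second}, and no cosine vanishes.
\item If $m$ and $l$ are even, there are $m-2$ factors \eqref{second} and at most one vanishing cosine.
\item If $m$ is even and $l$ is odd, there are $m$ factors \eqref{second} and at most one vanishing cosine. Here $\sin v_0\ne0$, so no three of the linear parts are proportional, and none is a multiple of $t$.
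\end{itemize}
The Claim follows in each case.

Finally, we prove the lower bounds for all $m\ge3$. If $m$ is odd, take $v_0=0$. Each factor \eqref{second} is then divisible by $\sin t$, so $|P|\lesssim|ut|^{m-1}$ near the point. By \eqref{cross}, $\mu(\eps)\gtrsim\eps^{1/(m-1)}\log(1/\eps)$.

If $m\ge4$ is even, take $v_0=\pi/m$. The cosine in \eqref{first} with $k=m/2-1$ vanishes there. So $P$ vanishes to order $(m-1)+1+m=2m$, and $\{|P|\le\eps\}$ contains a disc of radius $c\eps^{1/(2m)}$. Hence $\mu(\eps)\gtrsim\eps^{1/m}$. \qed

\end{document}
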